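# The Price of a Moving Support: Optimal Confidence Bands for Locally Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Kolar and Liu construct confidence bands for the main effect in a sparse additive model and in its locally sparse extension, ATLAS, assuming weakly dependent covariates. We determine the optimal width when only a restricted eigenvalue condition is available. Let $s$ be the sparsity, let $r\in[s,s^2]$ be the order of that condition, and put $q=s^2/r$. If the active set passes through $K$ regimes, the minimax width is of order $\{q\min(K,q^{1/4})\log d/n\}^{2/5}$. For the sparse additive model it is $(\log n/n)^{2/5}+\sqrt{q\log d/n}$. Upper and lower bounds match up to constants, over a range of sparsities extending beyond $n^{1/5}$ when $r=s$. In polynomial dimension, ATLAS therefore admits bands of univariate width exactly when the eigenvalue condition has order $s^2$. Under the bipartite planted clique conjecture, we also show that the best exponent of $n$ attainable in polynomial time for ATLAS is $4/11$ rather than $2/5$, when $r$ is close to $s$ and $s\ge n^{1/11}$.

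## 1 Introduction

Suppose that we observe $n$ independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X\in[0,1]^d$ and

$$Y=f(\boldsymbol X)+\varepsilon,\qquad f(\boldsymbol x)=f_1(x_1)+\sum_{j=2}^d f_j(x_j,x_1),\qquad \mathbb E f_j(X_j,z)=0\ \text{ for all } z. \tag{1.1}$$

The noise $\varepsilon\sim N(0,\sigma^2)$ is independent of $\boldsymbol X$. In the ATLAS model of Lu, Kolar and Liu (2015), henceforth LKL, at most $s$ of the *charts* $f_j(\cdot,z)$ are nonzero at each $z$, and the active set may move with $z$. In the sparse additive model the charts do not depend on $z$.

LKL work with two levels of assumptions. Under a localized restricted eigenvalue condition of order $s$, their (A3), they bound the uniform error for $f_1$ by roughly $n^{-1/3}$ times a factor at least linear in $s$. For confidence bands they add a weak dependence condition, (A6), which bounds a sum of dependence measures over all $d$ covariates by a constant. We ask how much of (A6) is needed, and how narrow a band can be without it.

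With a restricted eigenvalue condition of order $s$, the answer is as follows.

| Model | Optimal width |
|---|---|
| Sparse additive | $(\log n/n)^{2/5}+\sqrt{s\log d/n}$ |
| Charts with a fixed active set | $(s\log d/n)^{2/5}$ |
| Active set with $K$ regimes | $\{s\min(K,s^{1/4})\log d/n\}^{2/5}$ |
| ATLAS | $\sqrt s\,(\log d/n)^{2/5}$ |

The models that LKL treat with a single argument thus have different rates. In particular, a moving support raises the effective sparsity from $s$ to $s^{5/4}$.

The results rest on three constructions.

1. The lower bound uses a relay. Successive groups of charts are each active too briefly to be detected, while their contributions to $f_1$ join into one smooth bump.
2. The upper bound derives balancing weights from the eigenvalue condition by duality, and aggregates over all schedules of active sets.
3. The computational lower bound writes a bipartite graph into the Fourier coefficients of the charts, using a design whose three-dimensional marginals involving $X_1$ are almost uniform.

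### 1.1 Related Literature

The first relevant line of work concerns inference for one additive component. After LKL, Gregory, Mammen and Wahl (2021) obtained oracle behavior under an angle condition and approximately sparse projections. Bach, Klaassen, Kueck and Spindler (2020) built bands under an unrestricted eigenvalue bound and sparse projections. Guo and Zhang (2019) modeled the law of $X_1$ given the other covariates. These papers give sufficient conditions. In linear regression with bounded unrestricted eigenvalues, Cai and Guo (2017) found the optimal interval length. To our knowledge, the minimax width under restricted eigenvalues alone was not known for any row of the table.

The second line concerns minimax theory and computation. Dalalyan, Ingster and Tsybakov (2014) and Klopp and Pensky (2015) treat quadratic loss with fixed supports. Bodelet, La Vecchia, Lederer and Chén (2026) obtain rates driven by local sparsity in time series regression. Xie and Huang (2026) study computational barriers for linear functionals in sparse linear regression.

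We borrow several tools.

- Our weights relax the program (2.15) of LKL, which follows Javanmard and Montanari (2014).
- Pairwise aggregation over a union of models is due to Cai and Low (2004).
- Lemma 5.1 combines Maurey's sampling argument (Pisier, 1981) with duality, in the spirit of Juditsky and Nemirovski (2011).
- The second moment calculation is of the type used by Ingster, Tsybakov and Verzelen (2010).
- The passage from graphs to Gaussian matrices follows Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).
- Our polynomial-time procedure combines the greedy analysis of Das and Kempe (2011) with the chi-square statistics used for additive signal detection; see Kotekal and Gao (2023).

### 1.2 Organization of the Paper

Section 2 defines the models and the band. Section 3 states the results and Section 4 discusses their scope. Section 5 proves the minimax theorem. Appendices A and B prove the computational theorem, and Appendix C lists the concentration inequalities used.

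### 1.3 Notation

The constants $c,C>0$ depend only on the fixed parameters $b,B,\rho,L,\sigma$ and may vary between occurrences. The symbol $\widetilde O$ hides powers of $\log n$. We write $\|g\|$ for the Lebesgue $L^2$ norm, and $\|g\|_{C^2}$ for the largest supremum norm of a partial derivative of order at most two. We put $u(x)=\cos 2\pi x$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. A function of $\boldsymbol X$ is identified with its vector of sample values when convenient. "With high probability" means with probability tending to one, uniformly over the class considered.

## 2 A Min–Max Kernel-Sieve Band

### 2.1 Function Classes

Let $\mathcal H$ contain the functions on $[0,1]$ or $[0,1]^2$ that are bounded by $L$ and whose gradient is bounded by $L$ and $L$-Lipschitz. Put $S_z=\{j\ge2:f_j(\cdot,z)\not\equiv0\}$.

**Definition 2.1.** The class $\mathcal A_\infty$ consists of the functions (1.1) with all components in $\mathcal H$, with $\|f\|_\infty\le L$, and with $|S_z|\le s$ for every $z$.

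For $1\le K<\infty$, the subclass $\mathcal A_K$ requires that $[0,1]$ can be cut into at most $K$ closed intervals, on each of which $|\bigcup_z S_z|\le s$. The cut points are unknown.

The subclass $\mathcal A_0$ requires that the charts do not depend on $z$.

Thus $\mathcal A_0$ is the sparse additive model, and $\mathcal A_\infty$ is ATLAS in the form (4.2) of LKL. We absorb the intercept into $f_1$. For integers $s\le r\le s^2$ put

$$q=\frac{s^2}{r},\qquad \psi_0=\Big(\frac{\log n}n\Big)^{2/5}+\sqrt{\frac{q\log d}{n}},$$

and for $K\ge1$ put

$$k=\min\big(K,\lceil q^{1/4}\rceil\big),\qquad \psi_K=\Big(\frac{qk\log d}{n}\Big)^{2/5}. \tag{2.1}$$

### 2.2 Local Weights

Divide $[0,1]$ into *cells* of length $\delta$. For a cell $I$ with midpoint $c_I$, let $t\in[0,1]$ be the rescaled position of $x_1$ in $I$. Define

$$\langle v,v'\rangle_I=\frac1{n\delta}\sum_{i:X_{i1}\in I}v_iv_i',\qquad \|v\|_I^2=\langle v,v\rangle_I .$$

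Let $V_{I1}$ be the affine functions of $t$. For $j\ge2$, let $V_{Ij}$ contain the functions $a_0(x_j)+t\,a_1(x_j)$, where $a_0,a_1$ are continuous linear splines with $m$ equal pieces and mean zero over the full sample $X_{1j},\dots,X_{nj}$. On these spaces, $\|\cdot\|$ is computed in the variables $(x_j,t)$.

For sufficiently large constants $C_1,C_2$, choose a vector $w_I$ with

$$\begin{aligned}
&\|w_I\|_I\le C_1,\\
&|\langle w_I,g\rangle_I-g(c_I)|\le C_1r^{-1/2}\|g\| &&(g\in V_{I1}),\\
&|\langle w_I,g\rangle_I|\le C_1r^{-1/2}\|g\| &&(g\in V_{Ij},\ j\ge2).
\end{aligned}\tag{2.2}$$

For each $T\subset\{2,\dots,d\}$ with $|T|\le2s$, choose a corrected vector $w_{IT}$ with

$$\begin{aligned}
&\|w_{IT}-w_I\|_I\le C_2\sqrt{s/r},\\
&\langle w_{IT},g\rangle_I=g(c_I) &&(g\in V_{I1}),\\
&\langle w_{IT},g\rangle_I=0 &&(g\in V_{Ij},\ j\in T),\\
&|\langle w_{IT},g\rangle_I|\le C_2r^{-1/2}\|g\| &&(g\in V_{Ij},\ j\ge2).
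\end{aligned}\tag{2.3}$$

These choices use only the covariates. If some system is infeasible, set $\widehat f_1=0$.

### 2.3 Confidence Band

Let $1/h=\lceil\psi_K^{-1/2}\rceil$ and divide $[0,1]$ into *blocks* of length $h$.

For $K\ge1$, take $h/\delta=k\lceil\sqrt s/k\rceil$ and $m=1/\delta$. A *schedule* $\mathbf S=(S_I)$ assigns to each cell of a block $\mathcal B$ a set of at most $s$ indices from $\{2,\dots,d\}$, and changes value at most $k-1$ times. For two schedules put

$$\widehat\theta_{\mathcal B}(\mathbf S,\mathbf S')=\frac\delta h\sum_{I\subset\mathcal B}\langle w_{I,S_I\cup S_I'},Y\rangle_I .$$

For $K=0$, take $\delta=h$ and $m=\lceil\sqrt s/h\rceil$. A block is now one cell $I$, and a schedule is one set. For $T=\mathbf S\cup\mathbf S'$, regress $Y$ by least squares, over the whole sample, on the cellwise affine functions of $x_1$ and the sample-centered splines in $x_j$, $j\in T$. Call the fitted splines $\widehat g_{Tj}$, and put

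$$\widehat\theta_{I}(\mathbf S,\mathbf S')=\Big\langle w_{I\emptyset},\,Y-\sum_{j\in T}\widehat g_{Tj}\Big\rangle_I .$$

In both cases, define $\widehat f_1$ at the midpoint of $\mathcal B$ as

$$\min_{\mathbf S}\max_{\mathbf S'}\widehat\theta_{\mathcal B}(\mathbf S,\mathbf S'). \tag{2.4}$$

Interpolate linearly between midpoints and extrapolate linearly at the two ends. The band is $\widehat f_1\pm C_3\psi_K$.

## 3 Theoretical Properties

Fix $0<b<1<B$, $0<\rho<1$ and $0<\alpha<1/2$. We consider the following conditions on the law $P$ of $\boldsymbol X$.

**(B1)** (Density) The joint density is continuous. For distinct $j,j'\ge2$, the density of $(X_1,X_j,X_{j'})$ lies in $[b,B]$.

**(B2)** (Restricted eigenvalue of order $r$) Let $g_0\in\mathbb R$ and $\mathbb Eg_j(X_j)=0$ for $j\ge2$. Suppose that

$$\sum_{j\notin J}\|g_j\|\le3\sum_{j\in J}\|g_j\|+3|g_0|\quad\text{for some } J\subset\{2,\dots,d\},\ |J|\le r,$$

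where the sums run over $j\ge2$. Then for every $z$,

$$\mathbb E\Big[\Big(g_0+\sum_{j\ge2}g_j(X_j)\Big)^2\,\Big|\,X_1=z\Big]\ge\rho\Big(g_0^2+\sum_{j\ge2}\|g_j\|^2\Big).$$

**(B3)** (Upper restricted eigenvalue) On the same cone, the reverse inequality holds with $1/\rho$ in place of $\rho$.

Let $\mathcal P(r)$ be the designs satisfying (B1)–(B2), and $\mathcal P^+(r)$ those that also satisfy (B3). Condition (B1) is part of LKL's (A1). For $r=s$, (B2) is their (A3) written without a basis or a bandwidth. The cone contains every collection with at most $4r$ nonzero functions $g_j$.

A band $\mathcal C_n$ is *honest* over a class if $\liminf_n\inf\mathbb P(f_1\in\mathcal C_n)\ge1-\alpha$, the infimum being over that class. Its width is $W_n=\sup_z|\mathcal C_n(z)|$.

### 3.1 Minimax Width

**Theorem 3.1.** Let $K\in\{0,1,\dots,\infty\}$, possibly depending on $n$, and suppose that

$$2\le s\le r\le s^2,\qquad n\le d\le\exp(n^{1/10}),\qquad s^{11}r^2\log^3d=o(n^3). \tag{3.1}$$

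(i) For a sufficiently large $C_3$, we have $\|\widehat f_1-f_1\|_\infty\le C_3\psi_K$ with high probability, uniformly over $P\in\mathcal P(r)$ and $f\in\mathcal A_K$.

(ii) There are designs $P_n\in\mathcal P^+(r)$ with uniform marginals such that every band that is honest over $\mathcal A_K$ under $P_n$ satisfies

$$\liminf_{n\to\infty}\mathbb P_{P_n,\,f=0}(W_n\ge c\psi_K)\ge1-2\alpha .$$

The last condition in (3.1) holds for every $r\le s^2$ when $s^5\log d=o(n)$. For $r=s$ it reads $s^{13/3}\log d=o(n)$.

The lower bound holds for a known design and at $f=0$. An honest band therefore cannot narrow when the support happens to stay fixed. The proof uses only charts $a_j(z)u(x_j)$ with $u$ known, so the unknown shape of the charts has no statistical cost.

Comparing $\psi_K$ with the univariate rate shows what can replace (A6).

**Corollary 3.2.** Assume (3.1) and $\log d\asymp\log n$. Bands that are honest over $\mathcal A_K$ and $\mathcal P(r)$ and have width $O((\log n/n)^{2/5})$ exist

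- for $K\ge1$, if and only if $r\gtrsim s^2$;
- for $K=0$, if and only if $r\gtrsim s^2(\log n/n)^{1/5}$.

In the sparse additive model, the eigenvalue condition used for estimation thus suffices until $s\asymp(n/\log n)^{1/5}$. In ATLAS it suffices only for bounded $s$.

### 3.2 Polynomial-Time Bands

Computing (2.4) takes an exhaustive search. To study whether this is avoidable, we use the bipartite planted clique conjecture (see Brennan and Bresler, 2020, Conjecture 2.3) in the form below. Algorithms may perform real arithmetic, evaluate elementary functions, and draw uniform and Gaussian variables at unit cost.

**Conjecture 3.3.** Let $N_1,N_2,k_1,k_2$ grow polynomially in $n$, with $k_i\le N_i^{1/2-\epsilon}$ for some fixed $\epsilon>0$. Under the null, an $N_1\times N_2$ matrix has independent fair bits as entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to one. For every randomized polynomial-time test, the sum of the two error probabilities is at least $1-o(1)$.

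**Theorem 3.4.** Let $d=n$, $s=\lfloor n^\gamma\rfloor$ with $0<\gamma<1/5$, and $r=\lceil s\log^2n\rceil$.

(i) There is a polynomial-time band of width $C\sqrt s\,n^{-4/11}\log n$ that covers $f_1$ with high probability, uniformly over $\mathcal A_\infty$ and $\mathcal P^+(r)$.

(ii) Assume Conjecture 3.3, and let $1\le K\le\infty$. Every polynomial-time band that is honest over $\mathcal A_K$ and $\mathcal P^+(r)$ satisfies, for each $\epsilon>0$,

$$\liminf_{n\to\infty}\sup_{P\in\mathcal P^+(r)}\mathbb P_{P,\,f=0}\bigg(W_n\ge n^{-\epsilon}\Big\{\frac{s\min(K,s^{1/4})\min(s,n^{1/11})}{n}\Big\}^{2/5}\bigg)\ge1-2\alpha .$$

In part (ii), the factor $\log d$ of the minimax width has become a power of $n$. For ATLAS with $\gamma\ge1/11$ the two parts match. The best polynomial-time width is then $\sqrt s\,n^{-4/11+o(1)}$, while the minimax width is $\sqrt s\,n^{-2/5+o(1)}$. The reduction generates the design itself, so revealing the design to the algorithm does not help.

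## 4 Discussion

Our results concern the order of the width. The bands are conservative and use the parameters of the class, so they do not replace the bootstrap calibration of LKL in practice. We have not determined the width outside (3.1).

Theorem 3.4(ii) is the only conditional result. It gives a polynomial gap for every $\gamma\in(0,1/5)$ and every $K\ge1$. We prove it sharp only when $s\ge n^{1/11}$ and $K\ge s^{1/4}$.

## 5 Proof of the Minimax Width

### 5.1 Lemmas for the Upper Bound

The first lemma turns a sparse eigenvalue bound into balancing weights.

**Lemma 5.1.** Let $V_1,\dots,V_d$ be Euclidean spaces mapped linearly into a Hilbert space $\mathbb H$, with $\|g_j\|_{\mathbb H}\le C_0\|g_j\|$. Let $T\subset\{2,\dots,d\}$, $T_1=T\cup\{1\}$, and let $p\ge1$ be an integer. Suppose that

$$\sum_j\|g_j\|^2\le C_0^2\Big\|\sum_jg_j\Big\|_{\mathbb H}^2$$

whenever at most $|T|+p$ of $g_2,\dots,g_d$ are nonzero. Then every linear functional $\Lambda$ on $\bigoplus_{j\in T_1}V_j$ is represented on that space by some $v\in\mathbb H$ satisfying

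$$\|v\|_{\mathbb H}\le C_0\|\Lambda\|,\qquad|\langle v,g_j\rangle_{\mathbb H}|\le C_0^2\|\Lambda\|\,p^{-1/2}\|g_j\|\quad(j\notin T_1).$$

*Proof.* Take arbitrary $g_1,\dots,g_d$, and put $g=\sum_jg_j$ and $A=\sum_{j\notin T_1}\|g_j\|$. If $A>0$, replace $\sum_{j\notin T_1}g_j$ by the average of $p$ independent copies of $Ag_J/\|g_J\|$, where $\mathbb P(J=j)=\|g_j\|/A$. The resulting sum has mean $g$ and expected squared norm at most $\|g\|_{\mathbb H}^2+C_0^2A^2/p$. Each realization is sparse enough for the hypothesis. Hence

$$|\Lambda((g_j)_{j\in T_1})|\le C_0\|\Lambda\|\big(\|g\|_{\mathbb H}+C_0p^{-1/2}A\big),$$

and this also holds when $A=0$.

So $\Lambda$ is a well-defined linear functional of the pair $(g,(g_j)_{j\notin T_1})$, dominated by the norm on the right. By the Hahn–Banach theorem it equals $\langle v,g\rangle_{\mathbb H}+\sum_{j\notin T_1}\Lambda_j(g_j)$, where $\|v\|_{\mathbb H}\le C_0\|\Lambda\|$ and $\|\Lambda_j\|\le C_0^2\|\Lambda\|p^{-1/2}$. Evaluating this identity on one component at a time proves the lemma. □

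**Lemma 5.2.** Let $P\in\mathcal P(r)$, $s\le r\le s^2$, $\max(m,1/\delta)\le n\le d$ and $s^2m\log d=o(n\delta)$. With high probability, the following hold for every cell $I$.

(i) For $g_j\in V_{Ij}$ we have $\|g_j\|_I\le C\|g_j\|$. If at most $3s$ of $g_2,\dots,g_d$ are nonzero, then $\sum_j\|g_j\|^2\le C\|\sum_jg_j\|_I^2$. Under (B3), also $\|\sum_jg_j\|_I^2\le C\sum_j\|g_j\|^2$.

(ii) System (2.2) is feasible. For each of its solutions, all the systems (2.3) are feasible.

*Proof.* Let $\mathbb H$ be the $L^2$ space with $\|v\|_{\mathbb H}^2=\delta^{-1}\mathbb E[v(\boldsymbol X)^2\mathbb 1\{X_1\in I\}]$. Define $\overline V_{Ij}$ like $V_{Ij}$, but with population centering, and put $\overline V_{I1}=V_{I1}$. Elements of these spaces satisfy $\|g\|_\infty\le C\sqrt m\|g\|$. Consequently, the squares of the members of any orthonormal basis sum to at most $Cm$ at every point.

*Eigenvalues.* Integrating (B2) over $z\in I$ and using (B1) gives the inequalities in (i) for the spaces $\overline V_{Ij}$ and the norm of $\mathbb H$, up to sparsity $4r$. The same applies to (B3).

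Fix a set of $3s$ indices. Every $g$ in the span of the corresponding spaces and $V_{I1}$ has $\|g\|_\infty^2\le Csm\|g\|_{\mathbb H}^2$. By (C.1), the ratio $\|g\|_I^2/\|g\|_{\mathbb H}^2$ lies in $[1/2,3/2]$ throughout this span, except with probability $Csm\exp\{-cn\delta/(sm)\}$. A union bound over at most $d^{3s}/\delta$ choices proves (i) for population centering.

*Centering.* By (C.2), with high probability the sample mean and the population mean of every spline $a(X_j)$ differ by at most $C\sqrt{m\log d/n}\,\|a\|$. Thus each $g_j\in V_{Ij}$ can be written as

$$g_j=\bar g_j+c_j,\qquad \bar g_j\in\overline V_{Ij},\quad c_j\in V_{I1},\quad\|c_j\|=o(1/s)\|\bar g_j\|. \tag{5.1}$$

Moving at most $3s$ terms $c_j$ into $g_1$ changes $\sum_j\|g_j\|^2$ by a factor $1+o(1)$. This proves (i).

*Initial weights.* Apply Lemma 5.1 in $\mathbb H$ with $T=\emptyset$, $p=r$ and $\Lambda(g_1)=g_1(c_I)$. Truncate the resulting $v$ to $w=v\mathbb 1\{|v|\le\sqrt{mr}\}$. For a unit vector $g\in\overline V_{Ij}$, $j\ge1$,

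$$|\langle v-w,g\rangle_{\mathbb H}|\le\|g\|_\infty\|v\|_{\mathbb H}^2/\sqrt{mr}\le Cr^{-1/2}.$$

Apply (C.2) to $w$ times an orthonormal basis. With high probability, for all $I$, $j$ and such $g$,

$$|\langle w,g\rangle_I-\langle w,g\rangle_{\mathbb H}|\le C\sqrt{\frac{m\log d}{n\delta}}+C\frac{m\sqrt r\log d}{n\delta}=o(r^{-1/2}).$$

Here we used $r\le s^2$. Bernstein's inequality also gives $\|w\|_I^2\le C+Cmr\log d/(n\delta)\le C$. Since $1/s\le r^{-1/2}$, (5.1) shows that the sample values of $w$ solve (2.2).

*Corrections.* Given any solution $w_I$, the functional

$$(g_j)_{j\in T_1}\mapsto\Big\langle w_I,\sum_{j\in T_1}g_j\Big\rangle_I-g_1(c_I)$$

has norm at most $C_1\sqrt{(2s+1)/r}$. By (i), Lemma 5.1 applies with the inner product $\langle\cdot,\cdot\rangle_I$ and $p=s$. Subtracting the resulting vector from $w_I$ solves (2.3). □

**Lemma 5.3.** Let $f\in\mathcal A_\infty$ and $\Delta=\delta^2+m^{-2}$, or let $f\in\mathcal A_0$ and $\Delta=m^{-2}$. Suppose that $s\Delta\le1$ and $1/\delta\le n$. On each cell there is a function $g_I=\sum_jg_{Ij}$, with $g_{Ij}\in V_{Ij}$, such that:

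(a) at most $2s$ of the $g_{Ij}$, $j\ge2$, are nonzero, and $\|g_{Ij}\|\le2\sup_{z\in I}\|f_j(\cdot,z)\|_\infty$;

(b) $|f-g_I|\le C(\delta^2+s\Delta)$ when $x_1\in I$;

(c) with high probability, $|g_{I1}(c_I)-f_1(c_I)|\le C(\delta^2+\sqrt{\log n/n})$ for all $I$.

For $f\in\mathcal A_0$, the functions $g_{Ij}$ with $j\ge2$ depend on neither $I$ nor $t$.

*Proof.* Interpolate $f_1$ linearly at the endpoints of $I$. Interpolate each chart bilinearly at these endpoints and the spline knots, and subtract the marginal mean in $x_j$ to obtain $\bar g_j$. Only charts that are active at an endpoint have a nonzero interpolant.

Each residual $f_j-\bar g_j$ is centered and bounded by $C\Delta$. At any $z$, at most $3s$ residuals are nonzero. This proves (b).

Now move the sample mean of each $\bar g_j$, an affine function of $t$, into the first component. The sum is unchanged, and (a) holds. The total moved at $c_I$ is the sample mean of $\sum_j\bar g_j(X_j,c_I)$. This variable is centered and bounded by $2L+Cs\Delta$, so Hoeffding's inequality gives (c). □

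### 5.2 Proof of Theorem 3.1(i)

Write $\psi=\psi_K$. It suffices to find, for each block $\mathcal B$ with midpoint $c_{\mathcal B}$, a schedule $\mathbf S^*$ such that with high probability

$$|\widehat\theta_{\mathcal B}(\mathbf S^*,\mathbf S)-f_1(c_{\mathcal B})|\le C\psi\quad\text{for all }\mathcal B\text{ and }\mathbf S. \tag{5.2}$$

Indeed, $\widehat\theta_{\mathcal B}$ is symmetric. Choosing $\mathbf S^*$ in the minimum bounds (2.4) from above, and choosing it in the maximum bounds (2.4) from below. Interpolation then costs a constant factor and a further $O(h^2)=O(\psi)$.

**The case $K\ge1$.** Here $s\delta^2\asymp h^2\asymp\psi$. Lemma 5.2 applies because

$$\frac{s^2m\log d}{n\delta}\asymp\frac{s^3\log d}{n\psi}\le\Big(\frac{s^{11}r^2\log^3d}{n^3}\Big)^{1/5}\to0 .$$

For $z<1$, let $S_z^+$ contain the indices for which $f_j(\cdot,z)$ or $\partial_zf_j(\cdot,z)$ is nonzero. All these indices are active immediately to the right of $z$, so $|S_z^+|\le s$. Every other chart satisfies $|f_j(x,z')|\le L|z'-z|^2$.

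If $k=K$, assign to each cell the active set of the regime in force just to the right of its left endpoint. If $k<K$, cut the block into $k$ equal parts, and assign $S_z^+$ throughout the part that starts at $z$. The omitted charts are bounded by $L\delta^2$ in the first case and by $L(h/k)^2$ in the second. Either way,

$$\sup_{z\in I}\|f_j(\cdot,z)\|_\infty\le Lh^2/\sqrt q\qquad(j\ge2,\ j\notin S_I^*).$$

For $T\supset S_I^*$, (2.3) and Lemma 5.3 now give

$$|\langle w_{IT},f\rangle_I-f_1(c_I)|\le C\psi+C\,s\,r^{-1/2}h^2/\sqrt q\le C\psi .$$

The average of $f_1(c_I)$ over a block is $f_1(c_{\mathcal B})+O(h^2)$. This controls the bias in (5.2).

For the noise, write $w_{IT}=w_I+(w_{IT}-w_I)$ and condition on the covariates. The first part gives one centered Gaussian variable per block, with variance at most $C/(nh)$. The second gives at most $\exp(Csk\log d)$ such variables, each with variance at most $Cs/(rnh)$. With high probability, all of them are bounded by

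$$C\sqrt{\frac{\log n}{nh}}+C\sqrt{\frac{qk\log d}{nh}}\le C\psi .$$

**The case $K=0$.** Lemma 5.2 applies because

$$\frac{s^2m\log d}{n\delta}\asymp\frac{s^{5/2}\log d}{n\psi}\le\Big(\frac{s^9r^3\log^3d}{n^3}\Big)^{1/6}\to0.$$

Let $\mathbf S^*$ be the true support and let $T\supset\mathbf S^*$. Write $\Pi_T$ for the least squares projection, and put $\|v\|_n^2=\delta\sum_I\|v\|_I^2$. By Lemma 5.3, $f=g+a$, where $g$ lies in the range of $\Pi_T$ and $\|a\|_\infty\le C\psi$.

Averaging Lemma 5.2(i) over cells gives $\sum_{j\in T}\|v_j\|^2\le C\|v\|_n^2$ on that range. Hence the functional $\Lambda_I(v)=\sum_{j\in T}\langle w_{I\emptyset},v_j\rangle_I$ satisfies $|\Lambda_I(v)|\le C\sqrt{s/r}\,\|v\|_n$. Moreover,

$$\widehat\theta_I=g_{I1}(c_I)+\langle w_{I\emptyset},a+\varepsilon\rangle_I-\Lambda_I(\Pi_Ta)-\Lambda_I(\Pi_T\varepsilon).$$

The first term is $f_1(c_I)+O(\psi)$, and the terms involving $a$ are $O(\psi)$. The two noise terms have variances at most $C/(nh)$ and $Cs/(rn)$, and only the second depends on $T$. Union bounds control them by $C\sqrt{\log n/(nh)}+C\sqrt{q\log d/n}\le C\psi$. This proves (5.2). □

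### 5.3 Proof of Theorem 3.1(ii)

The next lemma verifies the eigenvalue conditions for both of our lower bounds.

**Lemma 5.4.** Suppose that all marginals are uniform, and that the density of each $(X_1,X_j)$ is within $\kappa$ of one. Suppose also that, conditionally on $X_1=z$, centered functions decompose as $g_j(X_j)=A_j+B_j$, where $1,A_2,\dots,A_d$ are orthogonal and $B_j$ has $L^2$ norm at most $\kappa r^{-1/2}\|g_j\|$. If $\kappa$ is small enough in terms of $\rho$, then (B2) and (B3) hold.

*Proof.* Put $G^2=g_0^2+\sum_j\|g_j\|^2$. The conditional norm of $A_j$ is $(1+O(\kappa))\|g_j\|$. By orthogonality, $g_0+\sum_jA_j$ has norm $(1+O(\kappa))G$. On the cone, $\sum_j\|g_j\|\le5\sqrt r\,G$, so $\sum_jB_j$ has norm at most $5\kappa G$. □

**The design.** Let $X_1$ be uniform. Given $X_1=z$, let the other covariates be independent with density

$$1+\mu u(z)u(x),\qquad \mu=\kappa/\sqrt r,$$

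where $\kappa$ is a small constant. All marginals are uniform and (B1) holds. Lemma 5.4, with $B_j=\mathbb E[g_j(X_j)\mid X_1=z]$, shows that the design lies in $\mathcal P^+(r)$.

**The relay.** Put $\varphi(x)=1-10|x|^3+15x^4-6|x|^5$ on $[-1,1]$, and $\varphi=0$ elsewhere. This function is $C^2$, takes values in $[0,1]$, and its integer translates sum to one. For $z\in[0,1]$ define

$$\chi_\nu(z)=\varphi(z/h)\,\varphi(kz/h-\nu),\qquad\nu=0,\dots,k. \tag{5.3}$$

Each $\chi_\nu$ has support of length at most $2h/k$, and $\|\chi_\nu\|_{C^2}\le C(k/h)^2$. Their sum is $\varphi(z/h)$, whose $C^2$ norm is only $Ch^{-2}$. The points $h/k,\dots,(k-1)h/k$ cut $[0,1]$ into $k$ intervals, on each of which at most two of the $\chi_\nu$ are nonzero.

Let $K\ge1$. In this proof take

$$h=\psi_K^{1/2},\qquad s'=\lfloor s/2\rfloor,\qquad \tau^2=c_0\sigma^2\frac{k\log d}{nh}=c_0\sigma^2\frac{h^4}{q},$$

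where $c_0\le1/8$ is a small constant. Form $p=(k+1)s'$ disjoint pools of $\lfloor(d-1)/p\rfloor$ indices from $\{2,\dots,d\}$, and allot $s'$ pools to each $\nu$. Draw one index uniformly from each pool, and let $J_\nu$ collect those allotted to $\nu$. Set

$$f(\boldsymbol x)=\tau\sum_{\nu=0}^k\chi_\nu(x_1)\sum_{j\in J_\nu}\Big\{u(x_j)-\frac\mu2u(x_1)\Big\}. \tag{5.4}$$

Each chart has $C^2$ norm at most $C\tau k^2/h^2\le C\sqrt{c_0}$, because $k\le2q^{1/4}$. The main effect is

$$f_1(z)=-\tfrac12\tau s'\mu\,\varphi(z/h)u(z).$$

It satisfies $\|f_1\|_{C^2}\le C\sqrt{c_0}$ and $|f_1(0)|\ge c\psi_K$. Also $\|f\|_\infty\le2s\tau\le Cs(\log d/n)^{2/5}\to0$. So $f\in\mathcal A_K$ when $c_0$ is small and $n$ is large.

**Indistinguishability.** Let $\mathbb Q$ be the law of the data averaged over this prior, and let $\mathbb P_0$ be the law under $f=0$. For independent draws $f,f'$ from the prior,

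$$1+\chi^2(\mathbb Q,\mathbb P_0)=\mathbb E_{f,f'}\big(\mathbb E_{\boldsymbol X}e^{ff'/\sigma^2}\big)^n\le\mathbb E_{f,f'}\exp\Big(\frac{n\mathbb E_{\boldsymbol X}ff'}{\sigma^2}+\frac{n\mathbb E_{\boldsymbol X}f^2f'^2}{\sigma^4}\Big).$$

Given $X_1$, the terms in braces in (5.4) are independent, centered and bounded. At most $s$ of them have nonzero coefficients, and none does when $X_1>h$. Since (3.1) gives $s\le n^{3/13}$ and $\log d\le n^{1/10}$,

$$n\mathbb E_{\boldsymbol X}f^2f'^2\le Cnhs^2\tau^4\le Cs^{5/2}n^{-4/5}\log^2d\to0 .$$

Also $n\mathbb E_{\boldsymbol X}ff'/\sigma^2\le2c_0H\log d$, where the binomial variable $H$ counts the pools in which the two draws agree. Since $p\le Cd^{1/3}$,

$$\mathbb E\,d^{2c_0H}\le\exp(Cp^2d^{-3/4})\to1 .$$

So the total variation distance between $\mathbb Q$ and $\mathbb P_0$ tends to zero.

Under $\mathbb Q$, an honest band contains a value of magnitude at least $c\psi_K$ with probability at least $1-\alpha-o(1)$. The same is then true under $\mathbb P_0$. Under $\mathbb P_0$ the band also contains the zero function with probability at least $1-\alpha-o(1)$. This proves the claim for $K\ge1$.

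For $K=0$, use (5.4) with a single window $\chi\equiv1$ and $\tau^2=c_0\sigma^2\log d/n$. The same calculation gives the term $\sqrt{q\log d/n}$. The term $(\log n/n)^{2/5}$ is classical. Take $h=(\log n/n)^{1/5}$ and mix uniformly over the disjoint bumps $c_0h^2\varphi(x_1/h-2\nu)$, $0\le\nu\le1/(2h)$. The divergence is at most $2h\,n^{Cc_0^2}\to0$. For each $n$, use the mixture that gives the larger term. □

## A Proof of the Computational Lower Bound

Fix $0<\eta<\min(\epsilon/8,1/20)$. In this appendix we enlarge $r$ to $\lceil sn^\eta\rceil$, which only shrinks the design class. Put

$$k=\min(K,\lceil s^{1/4}\rceil),\qquad s'=\lfloor s/8\rfloor,\qquad\lambda=\min(s',\lfloor n^{1/11}\rfloor),\qquad h=(sk\lambda/n)^{1/5},$$

$$N=\lceil ks^2n^\eta\rceil,\qquad M=\lceil\lambda^2n^\eta\rceil,\qquad\mu=n^{-\eta}r^{-1/2}.$$

Let $D$ be the power of two in $(s/(4\lambda),s/(2\lambda)]$, and define $\chi_\nu$ by (5.3). For large $n$,

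$$M\le r^2,\qquad 1+N+MD\le n,\qquad NM\le nh/k. \tag{A.1}$$

The input matrix has rows $(\nu,j)\in\{0,\dots,k\}\times\{1,\dots,N\}$ and columns $l\in\{4M+1,\dots,5M\}$. The planted submatrix has $(k+1)s'$ rows and $\lambda$ columns, so Conjecture 3.3 applies. Write $\mathcal L$ for the planted columns, and $J_\nu$ for the indices $j$ such that row $(\nu,j)$ is planted.

### A.1 Random Atoms

We identify $[0,1)$ with the circle. Draw independent uniform *atoms* $a_{jp}$, for $j\le N$ and $p\le r$, and put $\widehat a_j(l)=r^{-1}\sum_pe(la_{jp})$.

For any fixed real trigonometric polynomial $G$ of degree at most $n$, with probability at least $1-n^{-10}$,

$$\sup_x\Big|\frac1r\sum_pG(x-a_{jp})-\int G\Big|=\widetilde O\Big(\frac{\|G\|}{\sqrt r}+\frac{\|G\|_\infty}r\Big). \tag{A.2}$$

To see this, apply Bernstein's inequality at $8n$ equally spaced points. A trigonometric polynomial of degree at most $n$ has derivative at most $2\pi n$ times its supremum norm. Its supremum norm is therefore at most twice its maximum on this grid.

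Let $F(x)=\sum_{|l|<2M}(1-|l|/2M)e(lx)$ be the Fejér kernel, so that $0\le F\le2M$ and $\int F=1$. With high probability,

$$\max_{j,\ 0<|l|<6M}|\widehat a_j(l)|=\widetilde O(r^{-1/2}),\qquad\max_{j\ne j'}\sup_x\frac1{r^2}\sum_{p,p'}F(x-a_{jp}+a_{j'p'})=\widetilde O(1). \tag{A.3}$$

The first bound is (A.2) for cosines. For the second, note that a probability density has $\|G\|^2\le\|G\|_\infty$. Averaging over $r$ atoms therefore reduces its supremum to $\widetilde O(1+\|G\|_\infty/r)$. Apply this twice, with the independent atoms of $j'$ and $j$, and use $M\le r^2$.

### A.2 The Design

Fix atoms satisfying (A.3). The Rudin–Shapiro construction (Rudin, 1959) gives explicit $\phi_1,\dots,\phi_D\in\{0,1/2\}$ such that $|\sum_ie(\phi_i+ix)|\le\sqrt{2D}$ for all $x$.

Let $X_1,\omega_0,\omega_1,\omega_2$ be independent and uniform. For each column $l$ and each $i\le D$ put

$$\Theta_{li}=\omega_0+l\omega_1+i\omega_2+\phi_i,\qquad\zeta=D^{-1/2}\sum_ie(\omega_0+i\omega_2+\phi_i).$$

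Then $|\zeta|\le\sqrt2$. The $\Theta_{li}$ are uniform and pairwise independent, since any two of the integer vectors $(1,l,i)$ are linearly independent.

**Column covariates.** Let $H_z(x)=x+\mu u(z)\sin(2\pi x)/(2\pi)$. Let $\xi_{li}$ be independent, with the triangular density on $[-1/n,1/n]$. Define

$$U_{li}=H_{X_1}^{-1}\big((\Theta_{li}+\xi_{li})\bmod1\big).$$

Given $X_1=z$, these covariates are pairwise independent, with density $1+\mu u(z)u(x)$.

**Row covariates.** Let $\mathcal F$ be the σ-field generated by $X_1$, the $\omega$'s and the $\xi$'s. Given $\mathcal F$, draw $R_1,\dots,R_N$ independently as follows. With probability $1-n^{-\eta}$, $R_j$ is uniform. Otherwise $R_j$ is *linked* and equals $\omega_1+a_{jp}+V_j$, where $p$ is uniform on $\{1,\dots,r\}$ and $V_j$ has density

$$Q(v)=F(v)\big\{1+\tfrac12\operatorname{Re}(\zeta e(-4Mv))\big\}.$$

This density has degree less than $6M$, and $0\le Q\le2F$. Fill the remaining coordinates of $\boldsymbol X$ with independent uniform variables.

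**Lemma A.1.** For large $n$, this design belongs to $\mathcal P^+(r)$.

*Proof.* All marginals are uniform. Given the $\omega$'s, the joint density is continuous and uniformly bounded, so the unconditional density is continuous.

For two column covariates, the triple density with $X_1$ is $1+O(\mu)$.

If two row covariates are both linked, their difference has density $\widetilde O(1)$ by (A.3), and $\omega_1$ supplies an independent uniform shift. Otherwise they are independent and uniform. Their triple density with $X_1$ is therefore $1+\widetilde O(n^{-2\eta})$.

For a pair $(R_j,U_{li})$, condition on $X_1,\omega_0,\omega_2,\xi_{li}$ and $l\omega_1\bmod1$. This determines $U_{li}$ and leaves $\omega_1$ uniform on $l$ equally spaced points. Since $l>2M$, the average of $F$ over such points is one. A linked $R_j$ thus has conditional density at most two, and the triple density is $1+O(n^{-\eta})$. This proves (B1).

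Now apply Lemma 5.4. For a column covariate take $B_j=\mathbb E[g_j\mid X_1]$, whose norm is at most $\mu\|g_j\|$. For every other covariate take $B_j=\mathbb E[g_j\mid\mathcal F]$. The required orthogonality follows from pairwise and conditional independence. If $g=\sum_{l\ne0}\widehat g(l)e(l\,\cdot)$, then

$$\mathbb E[g(R_j)\mid\mathcal F]=n^{-\eta}\sum_{0<|l|<6M}\widehat g(l)\,\widehat a_j(l)\,\mathbb E[e(lV_j)\mid\zeta]\,e(l\omega_1).$$

Parseval's identity in $\omega_1$ and (A.3) bound its norm by $\widetilde O(n^{-\eta}r^{-1/2})\|g\|$. So Lemma 5.4 applies with $\kappa=o(1)$. □

### A.3 The Reduction

For each row index $j$ and column $l$ define

$$\beta_{jl}(x)=r^{-1/2}\sum_pu\big(l(x-a_{jp})\big)=\sqrt r\operatorname{Re}\big(\overline{\widehat a_j(l)}\,e(lx)\big).$$

We have $\mathbb E[e(lV_j)\mid\zeta]=\frac14F_l\zeta$, where $F_l=1-(l-4M)/2M\in[1/2,1]$. Therefore

$$\mathbb E[\beta_{jl}(R_j)\mid\mathcal F]=c_{jl}D^{-1/2}\sum_iu(\Theta_{li}),\qquad c_{jl}=\tfrac14n^{-\eta}F_l\sqrt r\,|\widehat a_j(l)|^2 .$$

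By (A.3), $c_{jl}=\widetilde O(r^{-1/2})$. The key features are

$$Z_{jl}=\beta_{jl}(R_j)-c_{jl}D^{-1/2}\sum_iu\big(H_{X_1}(U_{li})\big).$$

They are functions of $\boldsymbol X$, bounded by $\widetilde O(1)$. Up to an error $\widetilde O(1/n)$, they equal $\beta_{jl}(R_j)-\mathbb E[\beta_{jl}(R_j)\mid\mathcal F]$. These residuals are independent of $X_1$ and orthogonal across $j$. For fixed $j$, the $\beta_{jl}$ are orthogonal with norms $\widetilde O(1)$, and subtracting a conditional mean contracts $L^2$ norms. So, given $X_1$, the second moment matrix of $(Z_{jl})$ has operator norm $\widetilde O(1)$.

Put

$$\tau=n^{-3\eta}\sqrt{k/(nh)},\qquad\text{so that}\qquad\tau\sqrt{s\lambda}=n^{-3\eta}h^2. \tag{A.4}$$

Draw $n$ covariate vectors from the design. Let $\mathbf A$ be the matrix whose rows are the sample values of the vector $(\tau\chi_\nu(X_1)Z_{jl})_{\nu,j,l}$. At most two windows overlap, and each has length at most $2h/k$. This vector therefore has squared length $\widetilde O(\tau^2NM)$ and a second moment matrix of norm $\widetilde O(\tau^2h/k)$. By (C.1) and (A.1), with high probability

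$$\|\mathbf A\|_{\rm op}^2=\widetilde O\big(\tau^2(nh/k+NM)\big)=o(1).$$

Next, replace each input bit independently by a real number. Let $\pi_0$ and $\pi_1$ be the densities of $N(0,1)$ and $N(1/\log n,1)$. Replace a one by a draw from $\pi_1$, and a zero by a draw from the density proportional to $(2\pi_0-\pi_1)_+$. The negative part of $2\pi_0-\pi_1$ has mass at most $\exp(-c\log^2n)$. Up to total variation $o(1)$, the resulting vector $\mathbf G$ is Gaussian given the planted sets. It has identity covariance, mean $1/\log n$ on planted entries, and mean zero elsewhere.

Finally, generate

$$\boldsymbol Y=\mathbf A\mathbf G+N(0,\sigma^2\mathbf I-\mathbf A\mathbf A^T),$$

and stop if this covariance is not positive definite. All conditional densities of the covariates are explicit and bounded by $Cn$, and $(2\pi_0-\pi_1)_+\le2\pi_0$. Rejection sampling and a Cholesky factorization thus carry out the reduction in polynomial time, with failure probability $o(1)$.

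Up to total variation $o(1)$, the output follows (1.1). Under the null, $f=0$. Under the alternative,

$$f=\frac\tau{\log n}\sum_\nu\chi_\nu(x_1)\sum_{j\in J_\nu}\sum_{l\in\mathcal L}Z_{jl}. \tag{A.5}$$

**Lemma A.2.** With high probability over the atoms and the planted sets, (A.5) belongs to $\mathcal A_K$ and $f_1(0)\ge n^{-7\eta}h^2$.

*Proof.* The Chernoff bound for hypergeometric variables gives $|J_\nu|=s'+\widetilde O(\sqrt s)$ for all $\nu$. On each of the $k$ intervals of the relay, at most $4s'$ row covariates and $\lambda D$ column covariates are active. Their total is at most $s$.

Put

$$\tau'=\frac{\tau}{\log n},\qquad\Gamma_l=\sum_\nu\chi_\nu\sum_{j\in J_\nu}c_{jl},\qquad\iota(z)=-\int_0^1u(H_z(x))\,dx.$$

Taylor expansion in $\mu u(z)$ gives $\iota(0)\sim\mu/2$ and $\|\iota\|_{C^2}\le C\mu$. The decomposition (1.1) of (A.5) is

$$\begin{aligned}
\text{chart of }R_j:&\quad\tau'\sum_{\nu:\,j\in J_\nu}\chi_\nu(z)\sum_{l\in\mathcal L}\beta_{jl}(x),\\
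\text{chart of }U_{li},\ l\in\mathcal L:&\quad-\tau'D^{-1/2}\,\Gamma_l(z)\{u(H_z(x))+\iota(z)\},\\
\text{main effect}:&\quad f_1(z)=\tau'\sqrt D\,\iota(z)\sum_{l\in\mathcal L}\Gamma_l(z).
\end{aligned}$$

The set $\mathcal L$ is independent of the atoms. Apply (A.2) to $\sum_{l\in\mathcal L}u(lx)$ and its derivatives. For $i\le2$, the $i$th derivative of $\sum_{l\in\mathcal L}\beta_{jl}$ is then $\widetilde O(M^i\sqrt\lambda)$. By (A.4), each row chart has $C^2$ norm

$$\widetilde O\big(\tau\sqrt\lambda\,(M+k/h)^2\big)=\widetilde O\Big(n^{-3\eta}\,\frac{h^2M^2+k^2}{\sqrt s}\Big)=\widetilde O(n^{-\eta}).$$

The last step uses $k^2\le4\sqrt s$, $h^2/\sqrt s\le C(\lambda/n)^{2/5}$ and $\lambda^{11}\le n$.

Each column chart has $C^2$ norm $\widetilde O(\tau\sqrt\lambda\,k^2/h^2)=o(1)$. Every chart has supremum norm $\widetilde O(\tau\sqrt\lambda)$, so the sum of the charts is $\widetilde O(\sqrt s\,h^2)=o(1)$.

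It remains to treat $f_1$. The variables $r|\widehat a_j(l)|^2$ have mean one, and Hoeffding's inequality bounds their tails by $4e^{-x/4}$. Hence the sums $\sum_{l\in\mathcal L}c_{jl}$, divided by their common mean, are independent across $j$ and uniformly subexponential. Bernstein's inequality gives, for all $\nu$,

$$\sum_{j\in J_\nu}\sum_{l\in\mathcal L}c_{jl}=\bar c\,\{1+\widetilde O(s^{-1/2})\},\qquad\bar c\asymp n^{-\eta}s\lambda/\sqrt r,$$

where $\bar c$ does not depend on $\nu$. Therefore

$$\sum_{l\in\mathcal L}\Gamma_l=\bar c\,\Big\{\varphi(\cdot/h)+\sum_\nu\widetilde O(s^{-1/2})\chi_\nu\Big\}.$$

This function has $C^2$ norm $\widetilde O(\bar ch^{-2})$ and equals $\bar c\,(1+o(1))$ at zero. Since $\tau\sqrt D\mu\bar c\asymp n^{-6\eta}h^2$, we obtain $\|f_1\|_{C^2}=o(1)$ and $f_1(0)\ge n^{-7\eta}h^2$. □

*Proof of Theorem 3.4(ii).* Run the band on the generated data. Declare a planted submatrix when $\mathcal C_n(0)\not\subset(-n^{-7\eta}h^2,n^{-7\eta}h^2)$. By honesty and Lemmas A.1 and A.2, the sum of the two error probabilities is at most

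$$2\alpha+\sup_P\mathbb P_{P,\,f=0}(W_n\ge n^{-7\eta}h^2)+o(1).$$

Conjecture 3.3 forces this to be at least $1-o(1)$. The result follows from the definition of $h$ and from $8\eta<\epsilon$. □

## B Proof of the Polynomial-Time Upper Bound

Take $m=1/\delta=\lceil n^{2/11}\rceil$. Since $r^2m\log n=o(n\delta)$, Lemma 5.2(i) applies with $r$ in place of $s$. We work in one cell $I$. All the probability bounds below hold simultaneously over cells.

Write $f=g+a$ as in Lemma 5.3, and let $S$ be a set of size $2s$ that contains the indices of the charts of $g$. At each $z$, the function $a$ is the sum of a constant and at most $3s$ centered terms, each of size $O(\delta^2)$. Condition (B3) and Bernstein's inequality give, with high probability,

$$\|a\|_I^2\le Cs\delta^4+Cs^2\delta^4\log n/(n\delta)\le Csn^{-8/11}.$$

**The algorithm.** Let $J=\lceil C_4\log n\rceil$ for a large constant $C_4$. Draw independent $\xi_0,\dots,\xi_J\sim N(0,\sigma^2\mathbf I)$ with average $\bar\xi$, and put

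$$Y^{(i)}=Y+\sqrt{J+1}\,(\xi_i-\bar\xi).$$

This is the usual Gaussian sample cloning. Given the covariates, the $Y^{(i)}$ are independent, with mean $f$ and noise variance $(J+1)\sigma^2$.

Let $\Pi_T$ be the projection onto $V_{I1}+\sum_{j\in T}V_{Ij}$, and let $\Pi^{j}$ be the projection onto $V_{Ij}$, both for $\langle\cdot,\cdot\rangle_I$. Start with $T=\emptyset$. In round $i=1,\dots,J$, compute

$$\widehat E_j=\|\Pi^{j}(\mathbf I-\Pi_T)Y^{(i)}\|_I^2-\frac{(J+1)\sigma^2}{n\delta}\operatorname{tr}\{\Pi^{j}(\mathbf I-\Pi_T)\},$$

and add to $T$ the set $S'$ of the $2s$ indices with the largest values. At the end, let $\widehat f_1(c_I)$ be the value at $c_I$ of the first component of $\Pi_TY^{(0)}$. Interpolate as in Section 2.3. For large $n$, we have $|T\cup S|\le r$ throughout.

**Analysis.** In a given round, put $R=(\mathbf I-\Pi_T)f$ and $E_j=\|\Pi^{j}R\|_I^2$. The current noise is independent of $T$. By (C.3), with high probability, in all rounds and for all $j$,

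$$|\widehat E_j-E_j|\le\tfrac12E_j+\Delta_n,\qquad\Delta_n=\frac{CJ\sqrt{m\log n}}{n\delta}\asymp n^{-8/11}\log^{3/2}n .$$

The choice of $S'$ then implies

$$\sum_{j\in S'}E_j\ge\frac13\sum_{j\in S}E_j-Cs\Delta_n. \tag{B.1}$$

Lemma 5.2(i), applied to $(\mathbf I-\Pi_T)g$, gives $\sum_{j\in S\setminus T}\|g_j\|_I^2\le C(\|R\|_I+\|a\|_I)^2$. Also

$$\|R\|_I^2=\sum_{j\in S\setminus T}\langle R,g_j\rangle_I+\langle R,a\rangle_I .$$

The Cauchy–Schwarz inequality yields

$$\|R\|_I^2\le C\sum_{j\in S}E_j+C\|a\|_I^2. \tag{B.2}$$

The vector $v=\sum_{j\in S'}\Pi^{j}R$ lies in the enlarged model. It satisfies $\langle R,v\rangle_I=\sum_{S'}E_j$ and, by Lemma 5.2(i), $\|v\|_I^2\le C\sum_{S'}E_j$. Adding $S'$ thus lowers $\|R\|_I^2$ by at least $c\sum_{S'}E_j$. Together with (B.1) and (B.2), this gives

$$\|R_{\rm new}\|_I^2\le(1-c)\|R\|_I^2+Cs\Delta_n .$$

Initially $\|R\|_I\le C$, so after $J$ rounds $\|R\|_I^2\le Cs\Delta_n$.

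On the span indexed by $\{1\}\cup T\cup S$, evaluation of the first component at $c_I$ is a functional of norm at most $C$. Since $Y^{(0)}$ is independent of $T$ given the covariates, with high probability

$$|\widehat f_1(c_I)-g_{I1}(c_I)|\le C(\|R\|_I+\|a\|_I)+C\sqrt{\frac{J\log n}{n\delta}}\le C\sqrt s\,n^{-4/11}\log n .$$

Lemma 5.3(c) and interpolation complete the proof of Theorem 3.4(i). □

## C Concentration Inequalities

**(C.1)** (Tropp, 2012, Theorem 1.1.) Let $A_i$ be independent positive semidefinite $p\times p$ matrices with $\|A_i\|_{\rm op}\le R$, and put $\Sigma=\sum_i\mathbb EA_i$. Then $\|\sum_iA_i\|_{\rm op}\le C(\|\Sigma\|_{\rm op}+Rx)$, except with probability $pe^{-x}$. If $\Sigma=\mathbf I$, all eigenvalues of the sum lie in $[1/2,3/2]$, except with probability $2pe^{-1/(10R)}$.

**(C.2)** (Tropp, 2012, Theorem 1.6.) Let $\xi_i\in\mathbb R^p$ be independent and centered, with $|\xi_i|\le R$ and $\sum_i\mathbb E|\xi_i|^2\le v$. Then $|\sum_i\xi_i|\le C(\sqrt{vx}+Rx)$, except with probability $(p+1)e^{-x}$.

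**(C.3)** (Laurent and Massart, 2000, Lemma 1, with a Gaussian tail bound for the cross term.) Let $A$ be a contraction of rank at most $p$, let $\xi$ be standard Gaussian, and let $y$ be fixed. Except with probability $4e^{-x}$,

$$\big|\,|y+A\xi|^2-\mathbb E|A\xi|^2-|y|^2\big|\le\tfrac12|y|^2+C(\sqrt{px}+x).$$

## References

- Bach, P., Klaassen, S., Kueck, J. and Spindler, M. (2020). Estimation and uniform inference in sparse high-dimensional additive models. arXiv:2004.01623.
- Bodelet, J., La Vecchia, D., Lederer, J. and Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
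- Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
- Dalalyan, A., Ingster, Y. and Tsybakov, A. (2014). Statistical inference in compound functional models. *Probab. Theory Related Fields* 158.
- Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML*.
- Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.
- Guo, Z. and Zhang, C.-H. (2019). Local inference in additive models with decorrelated local linear estimator. arXiv:1907.12732.
- Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
- Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory* 57.
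- Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* 43.
- Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Lu, J., Kolar, M. and Liu, H. (2015). Kernel meets sieve: post-regularization confidence bands for sparse additive model. arXiv:1503.02978.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
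- Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
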